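# Exact Simulation and Sharp Information Bounds for Paralyzable versus Nonparalyzable Dead Time, with Application to Single-Photon Lidar

Claude

*Autonomous unpublished manuscript*

**Abstract.** A paralyzable detector, whose dead time is prolonged by further arrivals, is usually considered inferior to a nonparalyzable one. We ask which is more informative about a periodic flux when both can be gated and both report when they are available. The paralyzable detector is never worse, and it is better by at most a factor of three. More precisely, a nonparalyzable detector that knows nothing about the flux can generate an exact sample of any adaptively gated paralyzable record of length $T$ within $3T+o(T)$ time bins, with probability tending to one. For constant flux, $2T+o(T)$ bins suffice. These statements hold for every bounded dead-time distribution, and neither constant can be lowered. For a fixed dead time, the same sharp constants bound the gain in Fisher information. We also construct paralyzable gating rules that strictly improve on every nonparalyzable rule that misses each phase a positive fraction of the time. When every phase is rarely observed, these rules nearly double the information. The factor three is approached in the single-photon lidar ranging model.

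## I. Introduction

We determine how much statistical information can be gained by replacing a nonparalyzable detector with a paralyzable one. Both devices are blind for a *dead time* after each detection. A nonparalyzable (Type-I) detector ignores arrivals during this interval. In a paralyzable (Type-II) detector they prolong it, so the device registers fewer events and locks up under strong illumination.

Jorgensen and Johnson [1] introduced dead-time event detection (DED) processes as a model for Type-I detectors in periodic experiments. In their model, the experimenter may *gate* the detector causally, and the detector's status is part of the data. These two features suggest a question that count rates cannot settle: *with the best gating on each side, which type of detector is more informative, and by how much?* The length of a Type-I dead period says nothing about the light, whereas the length of a Type-II dead period does.

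In Section II, we place both detectors in one model. In Section III, we show that a Type-I detector can simulate any Type-II experiment with a slowdown of three, or two for constant flux. We deduce finite-horizon bounds on the Fisher information and prove that both constants are optimal. In Section IV, we construct Type-II rules that use the recovery time as a second measurement, and we quantify their advantage over an arbitrary Type-I rule. Section V specializes the results to lidar. The proofs are in the appendices.

### A. Examples of paralyzable detection

Type-II dead time is a standard model for radiation counters [3]. It also describes any readout that stays high while at least one incoming pulse is present, such as an optical particle-flow sensor [4]. The falling edge of that signal is the recovery time. Related time-over-threshold measurements have been used to extend the range of X-ray photon counters [5].

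### B. Existing approaches and their limitations

Classical counter theory compares the two types through the distributions and moments of their counts [3], [6], [7]. Inference from Type-II dead periods has been studied as inference for a one-dimensional Boolean model [4], [8]. These analyses concern ungated detectors, and the Type-II Fisher information is unwieldy even at constant flux [4]. They do not bound what adaptive gating can achieve.

### C. Related work

The closest works are [1] and its sequel [2], which characterizes and optimizes the gating frequencies available to a Type-I detector. That optimum is our benchmark. The analysis of Type-II dead time is left open in [1], and we know of no earlier comparison of the two types over all gating rules.

Comparing experiments by simulating one from the other goes back to Blackwell and Le Cam [9], [10]. Our upper bound borrows the idea of the revealment method of Schramm and Steif [11], which controls a function of independent bits through an algorithm that queries few of them. The queries we make follow the classical greedy algorithm for covering a line by intervals.

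### Notation

Intervals consist of integers, and phase indices are taken modulo the period $K$. We write $n_r(B)$ for the number of bins of phase $r$ in a set $B$. Vector inequalities are componentwise, and $\preceq$ is the positive-semidefinite order.

## II. Model formulation

### A. Observation model

Arrivals are independent variables $Z_t\sim\mathrm{Ber}(p_t)$, $t\ge0$, with $p_{t+K}=p_t$. Each bin also carries a potential dead time $L_t\in\{1,\dots,D\}$. The $L_t$ are i.i.d. with a known law and are independent of the arrivals. *Constant dead time* means $L_t\equiv D$, as in [1].

Let $C_t$ indicate that the detector is available and $H_t$ that the gate is open. The detector is active when $G_t=C_tH_t$ equals one, and it registers $Y_t=G_tZ_t$. The two types differ in what makes them unavailable.

- **Type I:** $C_t=0$ if and only if some $s<t$ has $Y_s=1$ and $s+L_s\ge t$.
- **Type II:** $C_t=0$ if and only if some $s<t$ has $H_sZ_s=1$ and $s+L_s\ge t$.

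**Definition 1.** A *gating rule* specifies $H_t$ as a function of $C_0,\dots,C_t$, of $Y_0,\dots,Y_{t-1}$, and of an independent random seed $U$. The *record of length $T$* consists of $U$ and $(C_t,Y_t)_{t<T}$.

The gates can be computed from the record. We do not assume that gating frequencies converge.

### B. Fisher information and achievable gating frequencies

Define the $K\times K$ matrix $A$ by
$$
(A\gamma)_r=\gamma_r+\sum_{j=1}^{D}P(L_0\ge j)\,p_{r-j}\gamma_{r-j}. \tag{1}
$$
Our statements about Fisher information use the following assumption.

**Assumption 1.** The dead time is constant. The probabilities $p_r(\theta)$ take values in $(0,1)$ and are $C^3$ near a point $\theta_0\in\mathbb R^d$.

As in [1], set
$$
\mathcal I_r=\frac{\nabla p_r\nabla p_r^\top}{p_r(1-p_r)},\qquad
\mathcal I(\gamma)=\frac1K\sum_{r=0}^{K-1}\gamma_r\mathcal I_r,
$$
with all quantities evaluated at $\theta_0$. A Type-I detector that is active at phase $r$ in a limiting fraction $\gamma_r$ of the periods has information rate $\mathcal I(\gamma)$ [1]. By [2, Theorem 3.1], the achievable frequency vectors at $\theta_0$ are exactly those in
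$$
\Gamma=\{\gamma\ge0:\ A\gamma\le\mathbf 1\}.
$$
We write $\mathcal J_T$ for the Fisher information at $\theta_0$ of a Type-II record of length $T$.

### C. Remarks on the modeling assumptions

A closed gate acts as a shutter, so blocked arrivals do not prolong the dead time. We also assume that $C_t$ is observed even when the gate is closed. For a Type-I detector with constant dead time this adds nothing, since $C_t$ is determined by earlier detections. For a Type-II detector it requires a busy signal. Our upper bounds remain valid without that signal, but the rules of Section IV need it.

## III. Exact simulation and fundamental bounds

Throughout, let
$$
\kappa=\begin{cases}2,&K=1\text{ or }D=1,\\ 3,&\text{otherwise.}\end{cases}
$$

### A. Simulating one detector with the other

**Theorem 1 (Exact simulation).** *Fix $K$, $D$, and the dead-time law.*

1. *For every Type-I rule, there is a Type-II rule that produces the same record.*
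2. *For every Type-II rule and every $T$, there are a Type-I rule, a stopping time $T_{\rm sim}$, and an output computed from the Type-I record up to $T_{\rm sim}$ with the following properties. Their definitions do not involve $p$. For every $p\in[0,1]^K$, the output has exactly the law of the Type-II record of length $T$, and*
$$
P\bigl(T_{\rm sim}>(\kappa+\varepsilon)T\bigr)\le\frac M\varepsilon\exp\Bigl(-\frac{\varepsilon^3T}{M}\Bigr),\qquad 0<\varepsilon\le1, \tag{2}
$$
*where $M$ depends only on $K$ and $D$.*

The first part is immediate: close the gate whenever the detector is dead. The second part applies to all statistical tasks at once. For any loss with values in $[0,1]$, the risk of a Type-II procedure using $T$ bins is reproduced by a Type-I procedure using $(\kappa+\varepsilon)T$ bins, uniformly in the flux, up to the error in (2).

The number three arises as follows. We reconstruct the Type-II record by querying selected arrivals, not necessarily in time order. Each bin is covered by the dead times of at most two queried arrivals, and it may also be queried itself. Each bin thus places at most three demands on a Type-I detector, which can meet one.

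### B. Upper bounds on Fisher information

The same reconstruction gives an explicit bound at every horizon.

**Theorem 2.** *Under Assumption 1, for every Type-II rule and every $T$ there is a $\gamma\in\Gamma$ such that*
$$
\mathcal J_T\preceq\kappa\,(T+2D+K)\,\mathcal I(\gamma). \tag{3}
$$

A single Type-I design therefore controls all parameter directions simultaneously. In particular, a Type-II detector can reduce the optimal asymptotic error $\min_{\gamma\in\Gamma}\operatorname{tr}(\mathcal I(\gamma)^{-1})$ studied in [2] by at most a factor $\kappa$.

### C. On the sharpness of the constants

**Theorem 3.** *Let the dead time be constant. Suppose that $0<c<2$, or that $0<c<3$ and $2\le D\bmod K\le K-2$. Then there are a one-parameter model satisfying Assumption 1 at $\theta_0=0$ and a Type-II rule for which the following hold.*

1. *$\lim_{T\to\infty}\mathcal J_T/T>c\max_{\gamma\in\Gamma}\mathcal I(\gamma)$.*
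2. *No sequence of Type-I rules run for $\lceil cT\rceil$ bins, followed by $\theta$-independent randomized processing, reproduces the Type-II record of length $T$ with vanishing total-variation error at both $\theta=0$ and $\theta=T^{-1/2}$.*

Thus $\kappa$ is optimal for $K=1$, for $D=1$, and for all other pairs except possibly those with $D\equiv0,\pm1\pmod K$.

The extremal signal for the factor three is a bright pulse followed by a dim but informative bin. The detection time measures the front of the pulse. The recovery time measures both the back of the pulse and the dim bin. A Type-I detector must divide its time among these three measurements.

## IV. Gating rules that benefit from paralysis

Assumption 1 is in force throughout this section.

### A. First–last rules

A *first–last rule* opens the gate with probability $\alpha_t$ when the detector is available. After a detection at $s$, it opens each bin $t\in(s,s+D]$ independently with probability $\alpha_{s,t}$. It then keeps the gate closed until recovery. All these probabilities are invariant under a shift by $K$.

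The recovery time reveals the last open bin of $(s,s+D]$ that contains an arrival, or shows that there is none. We call a bin *read* if it is active, or if it is an open bin of such a window and no later open bin of the window contains an arrival. The record determines $Z_t$ at every read bin of a completed window. Its likelihood has the phasewise binomial form found in [1], with read bins in place of active bins.

In the next result, $g_t$ is the frequency with which $t$ is active, and $q_{s,t}$ is the probability of reading $t$ after a detection at $s$.

**Proposition 1.** *Let $g_t\ge0$ and $q_{s,t}\ge0$, for $s<t\le s+D$ in $\mathbb Z$, be invariant under a shift by $K$. Put*
$$
h_t=\sum_{s=t-D}^{t-1}p_sg_sq_{s,t},\qquad
\omega_t=\sum_{s=t-D}^{t-1}p_sg_s+\sum_{s<t-D\le v\le s+D}p_sg_s\,p_vq_{s,v}.
$$
*Suppose that, for all indices,*
$$
q_{s,t}+\sum_{v=t+1}^{s+D}p_vq_{s,v}\le1, \tag{4}
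$$
$$
g_t+\omega_t\le1. \tag{5}
$$
*Then some first–last rule reads phase $r$ with limiting frequency $g_r+h_r$, and $\mathcal J_T/T\to J:=\mathcal I(g+h)$. For each $u\in\mathbb R^d$, the log-likelihood ratio of $\theta_0+u/\sqrt T$ to $\theta_0$ converges in law under $\theta_0$ to $\mathcal N(-u^\top Ju/2,\ u^\top Ju)$.*

### B. Improvement over an arbitrary nonparalyzable rule

**Theorem 4.** *Let $\gamma\in\Gamma$ and $\bar\gamma=\max_r\gamma_r$. There is a first–last rule whose information rate satisfies*
$$
J\succeq\max\left\{\frac{8}{7+\bar\gamma},\ \frac{2}{(1+\sqrt{3\bar\gamma})^2}\right\}\mathcal I(\gamma). \tag{6}
$$

Like the oracle designs of [2], this rule is tuned to $\theta_0$.

The factor in (6) exceeds one whenever $\bar\gamma<1$. This condition is necessary in general. If every $p_r$ is a free parameter, even a detector without dead time achieves only the factor $1/\bar\gamma$.

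The factor tends to two as $\bar\gamma\to0$, uniformly in the model, the period, and the dead time. This limit is optimal by Theorem 2 with $K=1$ and $\gamma=1/(1+Dp)$. Hence, when the best Type-I design observes every phase only rarely, a Type-II detector is worth between $2-o(1)$ and three Type-I detectors.

## V. Application to lidar

The lidar model of [1] has $p_r=1-e^{-\lambda_r}$ and
$$
\lambda_r=a\int_{\tau-r}^{\tau-r+1}f(x)\,dx+b,
$$
where $f$ is a normalized $K$-periodic pulse, $a$ is the amplitude, $\tau$ is the delay, and $b>0$ is the background.

The free-running Type-I rule, which never closes the gate, has $\gamma>0$ and $A\gamma=\mathbf 1$ [2, Proposition 4.4]. Thus $\bar\gamma<1$, and Theorem 4 improves on it for every pulse and every flux level. For suitable pulses, the gain over *all* Type-I rules approaches the maximum.

**Corollary 1.** *Let the dead time be constant, with $2\le D\bmod K\le K-2$, and let $c<3$. There are a smooth pulse and known $a,b>0$ for which a first–last rule has more than $c$ times the information rate about $\tau$ of every Type-I rule.*

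The timing condition holds for both configurations in [1], namely $(K,D)=(1000,500)$ and $(625,1238)$. The pulse is constructed for the purpose, and we do not claim this gain for Gaussian pulses.

Substantial gains also occur at moderate flux. Consider a constant flux $p$ and keep the gate open for $w\le D$ bins after each detection, so that $q_{s,t}=(1-p)^{s+w-t}$ for $t\le s+w$. With $z=(1-p)^w$, Proposition 1 gives the read frequency
$$
\frac{2-z}{1+p(D+w)-(1-p)(1-z)}.
$$
The best Type-I frequency is $1/(1+pD)$. Take $p=0.003$ and $D=500$, corresponding to the background and dead time simulated in [1], and let $w=333$. The two frequencies are $0.569$ and $0.400$, a gain in information of $42\%$.

## VI. Conclusion

With a gate and a busy signal, paralysis is useful. Its value is at most a factor of three in acquisition time, and at most two for constant flux. Both constants are optimal, and a factor close to two is available over every Type-I rule that observes each phase rarely.

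We have not determined the exact constant for the remaining pairs with $D\equiv0,\pm1\pmod K$, or for periodic flux when the busy signal is unavailable. In both cases the largest gain in Fisher information lies between two and three, by Theorems 2 and 3 and Remark 1 below.

## Appendix A. Block exploration and quota gating

### A. Exploring a Type-II record

Fix a Type-II rule. The following algorithm knows $U$ and all the $L_s$, but learns a value $Z_s$ only by querying it. It divides time into consecutive blocks $B_1,B_2,\dots$. When a block begins at time $u$, the algorithm knows the record before $u$ and the number
$$
e=\max\bigl(\{u-1\}\cup\{s+L_s:\ s<u,\ H_sZ_s=1\}\bigr).
$$
Initially $u=0$ and $e=-1$.

1. Let $v=\max(u,e)$ and take $[u,v]$ as the block. If $e<u$, this is a single available bin. Otherwise $C_t=Y_t=0$ throughout it. In both cases, all its gates can be computed without a query.
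2. The *candidates* are the bins $s\in[u,v]$ with $H_s=1$ and $s+L_s>v$. Query them in decreasing lexicographic order of $(s+L_s,s)$. Stop at the first $s^*$ with $Z_{s^*}=1$, which we call the *hit*.
3. Set $e=s^*+L_{s^*}$ if there is a hit, and $e=v$ otherwise. Set $u=v+1$.

The query order ensures that $e$ is updated correctly. An available open bin is always queried, so its detection is known. The algorithm therefore computes the record. Every block has between $1$ and $D$ bins. If $B_k=[u,v]$ has a hit, then
$$
(s^*,\,s^*+L_{s^*}]=(s^*,v]\cup B_{k+1}. \tag{7}
$$

Let $N^{(k)}_r$ count the queries of phase $r$ in $B_k$. Let $\mathcal F_k$ be generated by $U$ and the pairs $(Z_s,L_s)$ preceding $B_k$.

**Lemma 1.** *For every $k$ and $r$, the $\mathcal F_{k+1}$-measurable variable*
$$
\xi_{k,r}=(AN^{(k)})_r-(\kappa-1)\,n_r(B_k)-n_r(B_{k+1})
$$
*satisfies $\mathbb E[\xi_{k,r}\mid\mathcal F_k]\le0$ and $-3D^2\le\xi_{k,r}\le2D^2$.*

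*Proof.* The range follows from $0\le(AN^{(k)})_r\le D(D+1)$ and the bound on block lengths.

Condition on $\mathcal F_k$. The block $B_k=[u,v]$ and its gates are then fixed, and its pairs $(Z_s,L_s)$ are independent with their original laws. Let $R_s$ indicate that $s$ is queried, and put $w_s=n_r((s,s+L_s])$. By (1),
$$
(AN^{(k)})_r=N_r^{(k)}+\sum_{s\in B_k}R_s\,p_s\,\mathbb E w_s .
$$
Fix all variables other than $(Z_s,L_s)$. Then $R_s$ does not depend on $Z_s$. It is nondecreasing in $L_s$, because increasing $L_s$ can only make $s$ a candidate or move it earlier in the query order. Since $w_s$ is also nondecreasing in $L_s$, Chebyshev's association inequality gives $p_s\,\mathbb ER_s\,\mathbb Ew_s\le\mathbb E[R_sZ_sw_s]$. Only the hit has $R_sZ_s=1$, so (7) yields
$$
\mathbb E(AN^{(k)})_r\le\mathbb E\bigl[N_r^{(k)}+\mathbf 1_{\rm hit}\,n_r((s^*,v])\bigr]+\mathbb E\,n_r(B_{k+1}).
$$
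Each of the two terms in brackets is at most $n_r(B_k)$. This proves the claim for $\kappa=3$. If $D=1$, the second term vanishes.

If $K=1$, condition also on the dead times in the block, which fixes the candidates and their query order. Let $N'$ be the number of queries needed to find an arrival, or exhaust the candidates, when they are queried in time order. Their values are i.i.d., so $N'$ has the same law as $N^{(k)}_0$. When there is a hit, the first $N'$ candidates lie in $[u,s^*]$. Hence $N'+\mathbf 1_{\rm hit}(v-s^*)\le|B_k|$ in all cases, which proves the claim for $\kappa=2$. ∎

### B. Filling quotas with a Type-I detector

Suppose that a Type-I detector is available and must collect a prescribed number of outcomes at each phase. The *quota rule* opens the gate exactly when the quota of the current phase is unfilled. Define
$$
W_r=\sum_{s\text{ collected}}\Bigl(\mathbf 1_{\{s\equiv r\}}+Z_s\,n_r\bigl((s,s+L_s]\bigr)\Bigr). \tag{8}
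$$
The next lemma uses the same accounting of active and dead bins as [1, Eq. (10)].

**Lemma 2.** *Within $K\max_rW_r+D$ bins, all quotas are filled and the detector is available again.*

*Proof.* Assume some quota is nonzero. Let $t_0$ be the starting time, $t_1$ the last collected bin, and $r$ its phase. The gate is open at every bin of phase $r$ in $[t_0,t_1]$. Each such bin is therefore collected or covered by the dead time of a collected arrival. It follows that
$$
t_1-t_0+1\le K\,n_r([t_0,t_1])\le KW_r.
$$
Recovery takes at most $D$ further bins. ∎

## Appendix B. Proofs of main results

### Proof of Theorem 1

For part 1, use the gate $C_tH_t$ on the Type-II detector. Every admitted arrival is then a detection, so the two recursions for $C_t$ coincide.

For part 2, fix an integer $m\ge1$. The simulator draws its own seed and dead times for the Type-II experiment. It uses the quota rule to collect a stock of $mD$ outcomes at each phase, and then alternates two operations.

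- It runs a *batch* of $m$ blocks of the exploration, answering each query with the oldest unused outcome of the required phase.
- It stops if the record of length $T$ is complete. Otherwise it uses the quota rule to replace the outcomes just consumed.

A batch makes at most $mD$ queries, so the stock suffices.

*Exactness.* At each active bin, the physical detector receives a fresh outcome and dead time. We may thus realize it using independent i.i.d. sequences of such pairs, one sequence per phase, as in the stack model for bandits [12, Section 4.6]. The $i$th query of phase $r$ receives the $i$th outcome of sequence $r$, regardless of when that outcome was collected.

Given the simulated seed, the simulated dead times, and all earlier answers, this answer is $\mathrm{Ber}(p_r)$. The same holds when a real Type-II detector is explored, because no bin is queried twice. The two explorations therefore have the same law.

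*Running time.* Fix $\delta>0$. Consider a batch that spans $\ell$ bins and has phasewise query counts $N$. By Lemma 1 and the Azuma–Hoeffding inequality, the sum of $\xi_{k,r}$ over this batch exceeds $\delta m$ with probability at most $\exp(-2\delta^2m/(25D^4))$. Outside that event,
$$
K(AN)_r\le\kappa\ell+D+3K+\delta mK.
$$

Condition on everything before the following refill. Then (8) is a sum of at most $mD$ independent terms, each with range of length at most $D$, and its mean is $(AN)_r$. By Hoeffding's inequality, it exceeds this mean by more than $\delta m$ with probability at most $\exp(-2\delta^2m/D^3)$. If neither exceptional event occurs for any $r$, Lemma 2 bounds the duration of the refill by
$$
\kappa\ell+2D+3K+2\delta mK.
$$

The batches that are followed by a refill span fewer than $T$ bins in total, so there are at most $T/m$ of them. For the initial stock, $W_r\le mD(D+1)$. Consequently,
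$$
T_{\rm sim}\le\kappa T+KmD(D+1)+2\delta KT+D+\frac Tm(2D+3K), \tag{9}
$$
except with probability at most $2K(T/m)\exp(-2\delta^2m/(25D^4))$.

To obtain one simulator for all $\varepsilon$, we let the batch size be $m=\lceil T^{2/3}\rceil$ and apply the concentration bounds to all batches together. For refill $i$, let $\Delta_i$ be the sum over $r$ of the positive parts of the two deviations above, namely $\sum_k\xi_{k,r}$ and $W_r-(AN)_r$. Set $\Delta_i=0$ if that refill does not occur. The derivation of (9) gives
$$
T_{\rm sim}\le\kappa T+M_1T^{2/3}+K\sum_{i\le T/m}\Delta_i ,
$$
where $M_1,M_2,\dots$ depend only on $K$ and $D$.

Fix $r$ and one of the two kinds of deviation, and call its positive parts $V_i$. The tail bounds above hold conditionally on earlier deviations of the same kind. Integrating them gives, for $\zeta\ge0$,
$$
\mathbb E\bigl[e^{\zeta V_i}\mid V_1,\dots,V_{i-1}\bigr]\le\exp\bigl(M_2(\zeta\sqrt m+\zeta^2m)\bigr).
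$$
Since $T/\sqrt m\le T^{2/3}$, Chernoff's bound yields
$$
P\Bigl(\sum_{i\le T/m} V_i>M_2T^{2/3}+x\Bigr)\le\exp\Bigl(-\frac{x^2}{4M_2T}\Bigr).
$$
Take $x=\varepsilon T/(4K^2)$ and a union bound over the $2K$ sums. Then $T_{\rm sim}\le\kappa T+M_3T^{2/3}+\varepsilon T/2$, except with probability at most $2K\exp(-\varepsilon^2T/M_4)$. This implies (2) when $\varepsilon^3T\ge(2M_3)^3$. In the remaining case, the right side of (2) is at least one for sufficiently large $M$. ∎

### Proof of Theorem 2

Explore all blocks that begin before $T$, and let $N$ be the vector of total query counts. Whether $B_k$ begins before $T$ is $\mathcal F_k$-measurable. These blocks and the next one lie in $[0,T+2D)$. Summing Lemma 1 therefore gives
$$
A\,\mathbb EN\le\frac{\kappa(T+2D+K)}K\,\mathbf 1 .
$$
Thus $\gamma=K\,\mathbb EN/[\kappa(T+2D+K)]$ belongs to $\Gamma$.

The score of the seed and the answers is a sum of Bernoulli scores, which are martingale differences in query order. Its covariance is
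$$
\sum_r\mathbb EN_r\,\mathcal I_r=\kappa(T+2D+K)\,\mathcal I(\gamma).
$$
The record is a $\theta$-independent function of the seed and the answers, so its Fisher information is no larger. ∎

### Proof of Proposition 1

With the convention $0/0=0$, set
$$
\alpha_t=\frac{g_t}{1-\omega_t},\qquad
\alpha_{s,t}=\frac{q_{s,t}}{1-\sum_{v=t+1}^{s+D}p_vq_{s,v}}.
$$
These are probabilities by (4) and (5).

Consider a detection at $s$. By backward induction, the probability of no admitted arrival in $(t,s+D]$ is $1-\sum_{v=t+1}^{s+D}p_vq_{s,v}$. Hence $t$ is read with probability $q_{s,t}$ and is the last admitted arrival with probability $p_tq_{s,t}$. If $\rho_s$ denotes the next available time, it follows that
$$
\omega_t=\sum_{s<t}p_sg_s\,P(\rho_s>t).
$$

The phases of successive available times form a Markov chain. It is irreducible, because the step $r\to r+1$ has probability at least $1-p_r>0$. The vector $\pi_t=1-\omega_t$ satisfies $\pi_t\alpha_t=g_t$ and
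$$
\pi_{t+1}=\pi_t(1-\alpha_tp_t)+\sum_{s<t}\pi_s\alpha_sp_s\,P(\rho_s=t+1).
$$
It is therefore an invariant measure. The $\pi$-weighted sum of the mean step durations is $\sum_r(\pi_r+\omega_r)=K$. By the ergodic theorem, phase $r$ is available in a limiting fraction $\pi_r$ of the periods. It is consequently read with frequency $g_r+h_r$, almost surely and in $L^1$.

Extend the record to the first available time at or after $T$. List the read bins by taking active bins in time order, and following each detection with the open bins of its window in reverse order, up to the first arrival. This is a predictably chosen sequence of fresh Bernoulli trials. Together with $U$, it is equivalent to the extended record.

The score is thus a martingale with bounded increments and predictable covariance $\sum_rN_r\mathcal I_r$, where $N_r$ counts the read bins of phase $r$. This covariance divided by $T$ tends to $J$. The Hessian of the log-likelihood differs from $-\sum_rN_r\mathcal I_r$ by a martingale with bounded increments, which is $o_P(T)$. Taylor's theorem and the martingale central limit theorem give the stated limit law, as in [1, Proposition 2].

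The unfinished dead period involves at most $2D$ bins. Truncating at $T$ therefore changes the score by $O(1)$ and the local log-likelihood ratio by $O(T^{-1/2})$. Both conclusions hold for the original record. ∎

### Proof of Theorem 3

Write $I^*=\max_{\gamma\in\Gamma}\mathcal I(\gamma)$. Any probabilities $p_r\in(0,1)$ and scalars $\mathcal I_r\ge0$ are realized by the model $p_r(\theta)=p_r+\theta\sqrt{\mathcal I_rp_r(1-p_r)}$, so we specify these numbers directly.

*The factor two.* Take $p_r=p$ and $\mathcal I_r=1$ for all $r$. Summing the constraints of $\Gamma$ gives $I^*\le1/(1+Dp)$.

Open the Type-II gate at the times $t_1<t_2<\cdots$ congruent to $0$ or $1$ modulo $D+1$. The only open bin among the $D$ bins preceding $t_{i+1}$ is $t_i$. Hence
$$
C_{t_{i+1}}=1-Z_{t_i}. \tag{10}
$$
Apart from its last open bin, the record is equivalent to $2T/(D+1)+O(1)$ independent Bernoulli trials. Its information rate is $J=2/(D+1)$, and $J/I^*\ge2(1+Dp)/(D+1)\to2$ as $p\to1$.

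*The factor three.* Let $Q=\lceil D/K\rceil$. Choose $w\ge1$ with $2w\le D\bmod K\le K-2w$; the hypothesis allows $w=1$. Give the *bright* phases $0,\dots,2w-1$ probability $p$ and information $Qp$. Give the *dim* phase $2w$ probability $\eta$ and information $1$. All other phases have probability $\eta$ and information $0$.

Each bright phase occurs $Q$ times among the $D$ bins preceding a dim bin. Thus $K\mathcal I(\gamma)\le(A\gamma)_{2w}$, and so $KI^*\le1$.

Put $z=(1-p)^w$ and $y=1/(1+Q\eta)$. For $0\le s<w$, define
$$
g_s=\frac yQ(1-p)^s,\qquad
q_{s,t}=\begin{cases}y(1-p)^{2w-1-t},&w\le t<2w,\\ y,&t=2w+jK,\ 0\le j<Q.\end{cases}
$$
Extend periodically and set all other entries to zero. In (4), the sum over later dim bins is at most $Q\eta y$ and the remaining terms total at most $y$. Hence (4) holds.

For (5), consider the contribution to $g_t+\omega_t$ of the active bins in $[0,w)$. It is at most $y/Q$ for every $t\ge0$. For $t\ge QK$ it requires an arrival in a dim bin, because $2w-1+D<QK$, and is then at most $(y/Q)Q\eta$. It vanishes for $t\ge2QK$. Summing over periods gives $g_t+\omega_t\le y(1+Q\eta)=1$.

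There are $y(1-z)/Q$ detections per period. Adding the information from the first bright half, the dim bins, and the second bright half, Proposition 1 gives
$$
KJ=y(1-z)+y^2(1-z)+y^2(1-z)^2 .
$$
This tends to $3$ as $z,\eta\to0$, which completes part 1. Only $z$ must be small, so $p$ need not be close to one when $w$ is large.

*Impossibility of faster simulation.* Fix one of these models with $J>cI^*$, and let $\theta_T=T^{-1/2}$. The Type-II log-likelihood ratio converges in law to $\mathcal N(-J/2,J)$ under $0$. By Le Cam's third lemma, it converges to $\mathcal N(J/2,J)$ under $\theta_T$. The Kullback–Leibler divergence between these limits is $J/2$.

Suppose that a simulation as in part 2 exists. The same statistic, evaluated on its output, has the same two limits. Divergence decreases under processing and is jointly lower semicontinuous under weak convergence [13]. The Type-I records must therefore satisfy
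$$
\liminf_{T\to\infty}D_{\rm KL}(P_0\|P_{\theta_T})\ge J/2.
$$

Let $N_r$ count their active bins of phase $r$. The active bins and dead intervals are disjoint and lie in $[0,\lceil cT\rceil+D)$. Hence $A\,\mathbb E_0N\le(cT/K+O(1))\mathbf 1$. The chain rule now gives
$$
D_{\rm KL}(P_0\|P_{\theta_T})=\sum_r\mathbb E_0N_r\,\frac{\mathcal I_r+o(1)}{2T}\le\frac{cI^*}{2}+o(1),
$$
which is a contradiction. ∎

**Remark 1.** The factor two in Fisher information does not need a busy signal. By (10), $Y_{t_{i+1}}=Z_{t_{i+1}}(1-Z_{t_i})$. Adjacent terms are mutually exclusive and nonadjacent terms are independent. A sum of $n$ consecutive terms therefore has mean $np(1-p)$ and variance at most $np(1-p)$. By the Cramér–Rao inequality, it retains at least the fraction $(1-2p)^2$ of the information in $n$ trials. This fraction tends to one as $p\to1$.

### Proof of Theorem 4

Assume $\gamma\ne0$, and put $x_t=p_t\gamma_t$. Then $x_t\le\bar\gamma\le1$, and any $D$ consecutive $x_t$ sum to at most one. By Proposition 1, for each of the two constants $c$ in (6) it suffices to satisfy (4) and (5) with $g+h\ge c\gamma$.

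*The first constant.* Let $c=8/(7+\bar\gamma)$ and $q_{s,t}=\gamma_t/2$. Then (4) holds, and $h=Sg$, where
$$
(Sg)_t=\frac{\gamma_t}2\sum_{s=t-D}^{t-1}p_sg_s.
$$
The matrix $S$ is nonnegative and $S\gamma\le\gamma/2$. Hence the series
$$
g=c\sum_{j\ge0}S^{2j}(\gamma-S\gamma)
$$
converges, with $g\ge c\gamma/2$ and $g+h=c\gamma$.

Put $\sigma=(A\gamma)_t\le1$. Expanding $(A(g+h))_t=c\sigma$ gives
$$
\begin{aligned}
g_t+\omega_t&=c\sigma-h_t-\frac12\sum_{t-D\le s<v<t}p_sg_sx_v\\
&\le c\sigma-\frac c4\Bigl(\gamma_t\sum_{s=t-D}^{t-1}x_s+\sum_{t-D\le s<v<t}x_sx_v\Bigr).
\end{aligned}
$$
The expression in parentheses is the sum of the pairwise products of $x_{t-D},\dots,x_{t-1},\gamma_t$. These numbers sum to $\sigma$ and are at most $\bar\gamma$, so it is at least $\sigma(\sigma-\bar\gamma)/2$. Therefore
$$
g_t+\omega_t\le c\Bigl(\sigma-\frac{\sigma(\sigma-\bar\gamma)}8\Bigr)\le c\,\frac{7+\bar\gamma}8=1,
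$$
because the middle expression increases with $\sigma\in[0,1]$.

*The second constant.* We may assume $\bar\gamma<1/3$, since otherwise the first constant is larger. Set
$$
\nu=\sqrt{\bar\gamma/3},\qquad\mu=\nu-\bar\gamma>0,\qquad\beta=\frac{\mu}{\mu+2\bar\gamma},\qquad y=\frac1{1+3\nu}.
$$
Call the sum of $x$ over a set its *mass*. Call $t$ *early* if $[t-D,t-1]$ has mass less than $\mu$. For early $t$, let $E_t=\varnothing$. For other $t$, let $E_t$ be the shortest interval ending at $t-1$ with mass at least $\mu$. By minimality,
$$
s\in E_v\quad\Longrightarrow\quad(s,v-1]\text{ has mass less than }\mu. \tag{11}
$$
Define
$$
g_t=y\gamma_t\bigl(1+\beta\mathbf 1_{\{t\text{ early}\}}\bigr),\qquad
q_{s,t}=\frac{\beta\gamma_t}{\mu}\mathbf 1_{\{s\in E_t\}}.
$$
For fixed $s$, apply (11) to the largest $v$ with $s\in E_v$. It shows that all such $v$ together have mass at most $\mu+\bar\gamma$. The left side of (4) is thus at most $\beta(\mu+2\bar\gamma)/\mu=1$.

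For (5), consider the last early bin in $[t-D,t]$, if there is one. The bins before it in this interval have mass less than $\mu$, and its own term in $(A\gamma)_t$ is at most $\bar\gamma$. Early bins therefore contribute at most $\nu$ to $(A\gamma)_t$, and
$$
g_t+\sum_{s=t-D}^{t-1}p_sg_s\le y(1+\nu).
$$
The second sum in $\omega_t$ involves only those $s<t-D$ that belong to some $E_v$ with $v\ge t-D$. Applying (11) to the smallest such $s$ shows that they have total mass at most $\nu$. Each contributes at most $p_sg_s\le2yx_s$, by (4). Thus $g_t+\omega_t\le y(1+3\nu)=1$.

Finally, $h_t\ge y\beta\gamma_t$ whenever $t$ is not early. Hence $g+h\ge y(1+\beta)\gamma$, and
$$
y(1+\beta)=\frac{2}{(1+3\nu)(1+\bar\gamma/\nu)}=\frac2{(1+\sqrt{3\bar\gamma})^2}.\qquad∎
$$

### Proof of Corollary 1

Start from the factor-three model in the proof of Theorem 3, and let $\lambda_r=-\log(1-p_r)$. The information $\mathcal I_r=(\lambda_r')^2(1-p_r)/p_r$ does not depend on the sign of $\lambda_r'$. Give the two bright halves opposite signs, so that their derivatives cancel. Subtract the dim derivative $\sqrt{\eta/(1-\eta)}$ from one bright derivative. Now $\sum_r\lambda_r'=0$, while $J$ and $I^*$ have changed by $o(1)$ as $\eta\to0$ with $p$ fixed.

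Fix $\tau_0$ and $0<b<\min_r\lambda_r$. Because the derivatives sum to zero, we can choose positive $K$-periodic values $\varphi(\tau_0-r)$ with
$$
\varphi(\tau_0-r+1)-\varphi(\tau_0-r)=\lambda_r'.
$$
Interpolate them by a smooth positive periodic function whose integral from $\tau_0-r$ to $\tau_0-r+1$ is $\lambda_r-b$. Taking $a=\int_0^K\varphi$ and $f=\varphi/a$ realizes these rates and their derivatives at the delay $\tau_0$. ∎

## References

[1] F. J. N. Jorgensen and S. G. Johnson, "Fundamental bounds and efficient estimation for dead-time-constrained event detection, with application to single-photon lidar," arXiv:2605.23210, 2026.

[2] F. J. N. Jorgensen and S. G. Johnson, "Optimal gating for dead-time-constrained single-photon detectors," arXiv:2610.17421, 2026.

[3] J. W. Müller, "Dead-time problems," *Nucl. Instrum. Methods*, vol. 112, pp. 47–57, 1973.

[4] J. A. Osborne and T. E. Grift, "M-estimation of Boolean models for particle flow experiments," arXiv:0707.0462, 2007.

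[5] A. Bergamaschi *et al.*, "Time-over-threshold readout to enhance the high flux capabilities of single-photon-counting detectors," *J. Synchrotron Radiat.*, vol. 18, pp. 923–929, 2011.

[6] G. E. Albert and L. Nelson, "Contributions to the statistical theory of counter data," *Ann. Math. Statist.*, vol. 24, pp. 9–22, 1953.

[7] D. F. Yu and J. A. Fessler, "Mean and variance of single photon counting with deadtime," *Phys. Med. Biol.*, vol. 45, pp. 2043–2056, 2000.

[8] P. Hall, *Introduction to the Theory of Coverage Processes*. Wiley, 1988.

[9] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, pp. 265–272, 1953.

[10] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[11] O. Schramm and J. E. Steif, "Quantitative noise sensitivity and exceptional times for percolation," *Ann. of Math.*, vol. 171, pp. 619–672, 2010.

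[12] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.

[13] E. C. Posner, "Random coding strategies for minimum entropy," *IEEE Trans. Inf. Theory*, vol. 21, pp. 388–391, 1975.
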